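# Sharp Noise Thresholds for Nearest-Neighbor Classification via Graph Fusion Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many uninformative graphs the graph fusion embedding can absorb before nearest-neighbor vertex classification deteriorates. We fix the number of neighbors and a collection of block-model graphs that separates the classes. We then add $M$ directed Erdős–Rényi graphs with loops, of density at most $1/2$ and average degree of order $\lambda\ge\log^{16}n$. Under arbitrary dependence among the noise graphs, the worst-case error vanishes exactly when $M=o(\lambda)$. If distinct vertex pairs are independent and identically distributed, the condition becomes $M=o(\lambda\log n)$. For independent noise graphs it is $M=o(\lambda^2\log n)$. Our main theorem gives the limiting error in the second case for every joint law with $M=O(\lambda\log n)$, through one equation in the eigenvalues of the between-graph correlation matrix. It yields the exact worst-case error, which is attained by repeating logarithmically many independent graphs.

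## 1 Introduction

Networks are often observed in several layers over the same vertices, and only some layers may be related to the labels of interest. Graph encoder embedding [1, 2] represents a vertex by its average connectivity to each labeled class. The graph fusion embedding of Shen, Priebe, Larson and Trinh [3] normalizes these representations and concatenates them across graphs.

The central claim of [3] is a synergistic effect: for large vertex size, more graphs do not increase the nearest-neighbor error. In particular, noise graphs are harmless, whatever the dependence between graphs. The analysis keeps the number of graphs fixed, so it does not say how much noise is harmless.

Existing work shows that some limit must exist. Distances concentrate in high dimension [4], and nearest-neighbor classification has been analyzed for small samples with many weakly dependent coordinates [5, 6]. Biroli and Mézard [7] study kernel density estimation in dimension proportional to $\log n$ through Derrida's random energy model [8]. For multilayer block models, Lei, Zhang and Zhu [9] determine how signal accumulates across informative layers. We know of no result that gives the noise tolerance of the fusion embedding or identifies the most damaging dependence.

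We answer both questions for directed Erdős–Rényi noise graphs with loops, of degree of order $\lambda\ge\log^{16}n$. For a fixed separable signal and a fixed number of neighbors, the thresholds are as follows.

| Dependence among noise graphs | The worst-case error tends to zero if and only if |
|---|---|
| Arbitrary | $M=o(\lambda)$ |
| Arbitrary within a vertex pair, i.i.d. across pairs | $M=o(\lambda\log n)$ |
| Independent | $M=o(\lambda^2\log n)$ |

At the last two thresholds we find the whole limiting error curve. The noise makes the nearest neighbors behave like independent draws weighted by a Gaussian kernel, whose bandwidth we compute. The effect of dependence is not monotone. At $M\asymp\lambda\log n$, both independent and identical noise graphs are harmless, while about $\log n$ distinct graphs repeated equally often give constant error. We also show that, for two unequal classes and dense independent noise, deleting the loops lowers the last threshold to order $n^2$.

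The appendix contains all proofs.

## 2 Method

### 2.1 The Embedding

We recall the algorithm of [3]. Vertices $1,\dots,n$ are labeled, and vertex $0$ is to be classified.

- **Input:** Graphs $\mathbf A_m$ on $\{0,\dots,n\}$ and labels $Y_1,\dots,Y_n\in\{1,\dots,K\}$.
- **Step 1:** Count the number $n_l$ of labeled vertices in each class $l$.
- **Step 2:** Compute $\mathbf Z_m(i,l)=n_l^{-1}\sum_{j\ge1:\,Y_j=l}\mathbf A_m(i,j)$.
- **Step 3:** Scale each nonzero row of $\mathbf Z_m$ to unit length, giving $\tilde{\mathbf Z}_m$.
- **Output:** For each vertex $i$, the concatenation of the rows $\tilde{\mathbf Z}_m(i,\cdot)$ over all graphs.

### 2.2 Subsequent Classification

Vertex $0$ receives the plurality label of its $k$ nearest labeled vertices in Euclidean distance. The number $k$ is fixed, and [3] uses $k=5$. Ties are broken uniformly at random. We write $L_n$ for the probability of error. Logarithms are natural.

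## 3 Theory on Binary Graphs

### 3.1 The Signal and Noise Model

The labels are i.i.d. with fixed probabilities $\pi_1,\dots,\pi_K>0$, where $K\ge2$.

A fixed number of *signal graphs* follow degree-corrected stochastic block models. Their block matrices are fixed and have no zero row. Their degree parameters are i.i.d., independent of the labels, and lie in a fixed compact subset of $(0,\infty)$. As in [3], let $\tilde{\mathbf B}$ concatenate the row-normalized block matrices. We assume
$$d_{yl}=\|\tilde{\mathbf B}(y,\cdot)-\tilde{\mathbf B}(l,\cdot)\|^2>0\qquad(y\ne l),$$
so that the signal graphs alone give vanishing error.

We add *noise graphs* $\mathbf A_1,\dots,\mathbf A_M$, jointly independent of the labels and the signal. Within each noise graph, all entries, including the diagonal, are i.i.d. $\operatorname{Bernoulli}(\rho)$. Thus the graphs are directed, as in the theory of [3]. Both $M\ge1$ and $\rho$ may depend on $n$. Throughout,
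$$\frac{\log^{16}n}{n}\le\rho\le\frac12,\qquad \lambda=\frac{n\rho}{1-\rho}.$$

Our limits are expressed through one curve. For $0\le\beta<\infty$, put
$$p_\beta(l\mid y)=\frac{\pi_le^{-\beta d_{yl}}}{\sum_{l'}\pi_{l'}e^{-\beta d_{yl'}}}.$$
Draw $y$ from $\pi$, and then $k$ independent labels from $p_\beta(\cdot\mid y)$. Let $\mathcal E(\beta)$ be the probability that their plurality differs from $y$, and set $\mathcal E(\infty)=0$.

The function $\mathcal E$ is continuous on $[0,\infty]$ and positive at every finite point. It is decreasing if $K=2$ or $k=1$. At $\beta=0$, the prediction is independent of the true label.

### 3.2 Arbitrary Dependence

**Theorem 1.** *Under the model of Section 3.1, the supremum of $L_n$ over all joint laws of the noise graphs tends to zero if and only if $M=o(\lambda)$.*

Therefore, the robustness asserted in [3] extends to a growing number of noise graphs. Without an assumption on their dependence, it stops at the average degree. The example proving necessity treats all vertices symmetrically.

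### 3.3 The Limiting Error under Edgewise Dependence

Call the noise *edgewise* if the vectors $(\mathbf A_1(i,j),\dots,\mathbf A_M(i,j))$ are i.i.d. over the pairs $(i,j)$. Their common law may be any law on $\{0,1\}^M$ with $\operatorname{Bernoulli}(\rho)$ marginals. Let $\nu_1,\dots,\nu_M$ be the eigenvalues of its correlation matrix $\mathbf R$, so that $\sum_i\nu_i=M$.

Let $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^\top/K$, and let $\gamma_1,\dots,\gamma_{K-1}$ be the positive eigenvalues of
$$\Gamma=\tfrac1K\,\mathbf P\operatorname{diag}(1/\pi_1,\dots,1/\pi_K)\,\mathbf P.$$
Define
$$h(x)=\frac12\left[\log(1+x)-\frac{x}{(1+x)^2}\right],\qquad H(x)=\sum_{a=1}^{K-1}h(\gamma_ax).$$
Since $h'(x)=x(x+3)/(2(1+x)^3)$, both functions increase from $0$ to $\infty$, and $h(x)\sim3x^2/4$ at zero.

**Theorem 2.** *Under the model of Section 3.1, suppose that the noise is edgewise and $M=O(\lambda\log n)$. Let $\beta_n$ be the unique positive solution of*
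$$\sum_{i=1}^M H\!\left(\frac{2\beta_n\nu_i}{\lambda}\right)=\log n.\tag{1}$$
*Then $L_n-\mathcal E(\beta_n)\to0$. Moreover, $L_n\to0$ if and only if, for every $\varepsilon>0$, only $o(\log n)$ eigenvalues of $\mathbf R$ exceed $\varepsilon\lambda$.*

In this range, the dependence matters only through the spectrum of $\mathbf R$. Many weak noise directions add nearly the same amount to all competing distances. A few strong directions are also harmless, because many labeled vertices match the test vertex along them. Errors require order $\log n$ strong directions.

Equation (1) sets the entropy cost of tilting the noise equal to $\log n$. This is the freezing condition of the random energy model [7, 8]. The work in the proof is to establish it for every spectrum and for the non-Gaussian, normalized embedding.

### 3.4 The Worst Edgewise Dependence

Let $c_*=\max_{x>0}H(x)/x$, and let $x_*$ be a maximizer. Let $L_n^*$ be the supremum of $L_n$ over all edgewise laws.

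**Theorem 3.** *Under the model of Section 3.1, suppose $M/(\lambda\log n)\to c$.*

1. *If $c=0$, then $L_n^*\to0$.*
2. *If $0<c<\infty$, then*
$$L_n^*\longrightarrow\max_{\beta\ge1/(2c_*c)}\mathcal E(\beta).$$
*The limit is attained by $\Theta(\log n)$ independent graphs repeated as evenly as possible. If $K=2$ or $k=1$, it equals $\mathcal E(1/(2c_*c))$, and $\lceil\log n/H(x_*)\rceil$ distinct graphs attain it.*
3. *If $c=\infty$, then $\liminf L_n^*\ge\mathcal E(0)$.*

For equal priors, $H=(K-1)h$. Numerically, $x_*\approx1.355$ and $c_*\approx0.2259(K-1)$. With two equally likely classes, the worst noise thus consists of about $3.27\log n$ distinct graphs.

### 3.5 Independent Noise Graphs

**Theorem 4.** *Under the model of Section 3.1, suppose that the noise graphs are independent. For every sequence $M$,*
$$L_n-\mathcal E(\beta_n)\to0,\qquad\text{where }\ \beta_n=\lambda\sqrt{\frac{\log n}{3M\operatorname{tr}\Gamma^2}}.\tag{2}$$
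*In particular, $L_n\to0$ if and only if $M=o(\lambda^2\log n)$.*

Theorems 1–3 remain true if the loops of the noise graphs are deleted. Theorem 4 does not.

**Theorem 5.** *In the setting of Theorem 4, delete all loops of the noise graphs. Let $K=2$, $\pi_1<\pi_2$, and let $\rho$ be fixed. Suppose $M/n^2\to c\in(0,\infty)$, and put*
$$c_0=\frac{4\rho\,d_{12}}{\pi_1^{-2}-\pi_2^{-2}}.$$
*Then $L_n\to0$ if $c<c_0$, and $L_n\to\pi_1$ if $c>c_0$.*

Without loops, a labeled vertex has one fewer possible neighbor in its own class. This shifts its expected squared distance by order $n^{-2}$ per graph. Past $c_0$, the accumulated shift sends almost every test vertex to the larger class. A similar collapse, caused by unequal class variances, appears in [5].

## 4 Extension to General Graphs

The signal need not follow a block model. Suppose instead that there are i.i.d. pairs $(\mu_i,Y_i)$ such that the embedding of the fixed number of signal graphs satisfies
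$$\max_{0\le i\le n}\|\tilde{\mathbf Z}_{\rm signal}(i,\cdot)-\mu_i\|\to0\quad\text{in probability}.\tag{3}$$
This is a uniform version of the convergence in [3, Theorem 4]. The noise is as in Section 3.1 and is also independent of the $\mu_i$.

**Theorem 6.** *Assume (3). Suppose that the noise satisfies the conditions of Theorem 2 or Theorem 4, and that the corresponding $\beta_n$ tends to $\beta<\infty$. Then $L_n$ converges to the error of a plurality vote among $k$ labels drawn independently, given $(\mu_0,Y_0)$, with probabilities proportional to*
$$E\big[e^{-\beta\|\mu_0-\mu_1\|^2}\,\mathbf 1\{Y_1=l\}\ \big|\ \mu_0\big].$$

The noise therefore blurs the signal embedding at scale $\beta^{-1/2}$.

## 5 Numerical Illustration

Take two equally likely classes and one signal graph, with edge probability $0.2$ within classes and $0.1$ between them. Then $d_{12}=0.4$. For $k=5$ and $M\sim c\lambda\log n$, the formulas above give the following limiting errors.

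| Noise graphs | $c=1/2$ | $c=1$ | $c=2$ |
|---|---|---|---|
| Independent | 0 | 0 | 0 |
| All identical | 0 | 0 | 0 |
| Worst edgewise law | 0.02 | 0.15 | 0.30 |

These are limits rather than simulation results, and convergence may be slow.

## 6 Discussion

This paper located the point at which noise graphs end the synergistic effect. The dependence between graphs, which plays no role in the theorems of [3], moves that point from order $\lambda$ to order $\lambda^2\log n$.

The lower bounds concern the classifier of [3], with a fixed number of neighbors. They do not apply to procedures that first screen or reweight the graphs. Theorem 2 identifies what such procedures should remove, namely the noise directions with eigenvalue of order $\lambda$ or larger.

Undirected noise, degree-corrected noise and a growing number of neighbors are natural next cases. We have not optimized the exponent $16$.

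## Appendix: Theorem Proofs

### A.1 Preliminaries

It suffices to prove each limit along a further subsequence of any subsequence. We may therefore assume $\beta_n\to\beta\in[0,\infty]$.

We condition on the labels and the signal, and, where stated, on the noise rows of vertex $0$. Each proof uses countably many convergences in probability concerning the conditioned variables. Along a further subsequence they hold almost surely, so we treat them as deterministic and finish by bounded convergence. In particular, $n_l/n\to\pi_l$. Constants $C$ do not depend on $n$.

Hoeffding's inequality and a union bound, together with the law of large numbers for the degree parameters, give (3) with $\mu_i=\tilde{\mathbf B}(Y_i,\cdot)$. Hence the signal contributes $d_{Y_0Y_j}+o(1)$ to the squared distance from $0$ to $j$, uniformly in $j$.

For a noise row, write
$$\mathbf Z_m(i,\cdot)=\rho(\mathbf 1+\eta_m(i)),\qquad V_m(i)=\sqrt\lambda\,\big(\tilde{\mathbf Z}_m(i,\cdot)-K^{-1/2}\mathbf 1\big).$$
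The coordinates of $\eta$ are independent and centered, with variances $n/(\lambda n_l)$. Bernstein's inequality and Taylor expansion give
$$\operatorname{Prob}(\|\eta\|>t)\le2Ke^{-\lambda t^2/C}\ \ (0<t\le1),\qquad \tilde{\mathbf Z}_m(i,\cdot)=\frac{\mathbf 1+\mathbf P\eta}{\sqrt K}+O(\|\eta\|^2).\tag{4}$$
Also $\|V\|\le C\sqrt\lambda\min(1,\|\eta\|)$, even for a zero row. Thus $V$ is uniformly sub-Gaussian. By the central limit theorem, $V\to N(0,\Gamma)$ in distribution, with convergence of all moments.

The first lemma is a standard extreme-value argument [10].

**Lemma 1.** *Let $D_1,\dots,D_n$ be i.i.d. with distribution function $F_n$. Suppose that, for some $r_n$ and $\beta\in(0,\infty]$,*
$$nF_n(r_n+t)\to e^{\beta t}\qquad\text{for every }t\ne0.\tag{5}$$

*(a) Let $\beta<\infty$, and let $s_j$ be uniformly bounded numbers with $n^{-1}\sum_{Y_j=l}e^{-\beta s_j}\to w_l>0$. Rank the vertices by $s_j+D_j+e_j$, where $\max_j|e_j|\to0$ in probability. Then the first $k$ labels converge in law to independent draws with probabilities proportional to $w_l$.*

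*(b) Let $\beta=\infty$. Then, within each class, the $k$ smallest $D_j$ equal $r_n+o_P(1)$.*

*In either case, if the squared distances are $d_{Y_0Y_j}+D_j+e_j$ with $\max_j|e_j|\to0$ in probability, then $L_n\to\mathcal E(\beta)$.*

*Proof.* (a) By monotonicity, (5) holds locally uniformly in $t$. Hence
$$\sum_{Y_j=l}\operatorname{Prob}(s_j+D_j\le r_n+t)\to w_le^{\beta t},$$
and the summands are uniformly small. By the Poisson limit theorem, the points $(s_j+D_j-r_n,Y_j)$ converge on every left half-line to a Poisson process with intensity $w_l\beta e^{\beta t}dt$.

The labels of this process are i.i.d. and independent of its positions. It has infinitely many points, all at distinct positions, with finitely many in each left half-line. A uniformly vanishing perturbation therefore preserves the order of the first $k+1$ points with probability tending to one.

(b) For $t>0$, the number of class members with $D_j\le r_n-t$ has mean tending to zero. The number with $D_j\le r_n+t$ is binomial with mean tending to infinity.

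The last assertion follows from (a) with $s_j=d_{Y_0Y_j}$, and from (b) because $d_{yl}>0$ for $l\ne y$. ∎

Condition (5) concerns probabilities of order $1/n$, so we need Gaussian approximation with small relative error. The next lemma is a multiplicative form of Lindeberg's replacement method (see [11]). It does not depend on the dimension.

**Lemma 2.** *Let $f>0$ be smooth and bounded, with $|\partial_v^pf|\le A^pf$ for all unit vectors $v$ and $p=1,2,3$. Let $\xi_j$ be independent centered vectors, and let $G$ be centered Gaussian with the covariance of $\sum_j\xi_j$. Put*
$$\delta_j=E\big[(A\|\xi_j\|)^3e^{A\|\xi_j\|}\big],\qquad\delta=\sum_j\delta_j.$$
*As $\delta\to0$, we have $Ef(\sum_j\xi_j)=(1+O(\delta))Ef(G)$, with an absolute implied constant.*

*Proof.* Replace the $\xi_j$ one at a time by independent centered Gaussians $g_j$ with the same covariances. Let $W$ be the sum of the other terms at step $j$.

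Put $\sigma^2=E\|\xi_j\|^2$, so $(A\sigma)^3\le\delta_j\le1$. Jensen's inequality gives $Ee^{\|g_j\|^2/(4\sigma^2)}\le\sqrt2$. Hence $E[(A\|g_j\|)^3e^{A\|g_j\|}]\le C\delta_j$.

The first derivative bound gives $e^{-A\|v\|}\le f(x+v)/f(x)\le e^{A\|v\|}$. Expand $f$ to second order at $W$. The first two moments match, so
$$|Ef(W+\xi_j)-Ef(W+g_j)|\le C\delta_jEf(W).$$
Also $Ef(W+\xi_j)\ge Ef(W)\,Ee^{-A\|\xi_j\|}\ge e^{-1}Ef(W)$. Each replacement thus multiplies the expectation by $1+O(\delta_j)$. ∎

We apply Lemma 2 through $\psi(u)=1/(1+e^u)$, whose first three derivatives are bounded in absolute value by $\psi$.

### A.2 Proof of Theorem 1

Suppose $M=o(\lambda)$. The expected noise contribution to any given squared distance is $O(M/\lambda)$, whatever the joint law. So the first $k$ labeled vertices of class $Y_0$ are at distance $o_P(1)$ from vertex $0$. Every vertex of another class is at squared distance at least $\min_{y\ne l}d_{yl}-o(1)$. Hence $L_n\to0$ uniformly over the joint laws.

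Conversely, suppose $M\ge c\lambda$ along a subsequence, with $c>0$. Take two independent Erdős–Rényi graphs $\mathbf A,\mathbf A'$ of density $\rho$. Partition the vertices at random into groups of size $k+1$, with at most one smaller group. For each $m$ and each group, toss a fair coin. Copy that group's rows into $\mathbf A_m$ from $\mathbf A$ on heads and from $\mathbf A'$ on tails. Every $\mathbf A_m$ has the required law.

Let $V_j,V_j'$ be the rescaled rows of vertex $j$ in $\mathbf A,\mathbf A'$. Compare the coins of the group of $0$ with those of another group. By Hoeffding's inequality, each of the four outcomes occurs at least $M/5$ times, for all other groups, with probability $1-O(ne^{-M/C})\to1$. On this event, the noise contribution for $j$ outside the group of $0$ is at least
$$\frac M{5\lambda}\sum_{x\in\{V_j,V_j'\}}\big(\|V_0-x\|^2+\|V_0'-x\|^2\big)\ge\frac M{5\lambda}\|V_0-V_0'\|^2.$$
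For $j$ inside the group, it is at most $(M/\lambda)\max(\|V_0-V_j\|^2,\|V_0'-V_j'\|^2)$.

With probability tending to one, vertex $0$ has $k$ group mates. The $2(k+1)$ vectors of this group converge to independent $N(0,\Gamma)$ vectors. The following therefore hold together with probability bounded away from zero:

- $Y_0=1$, and all $k$ mates have label $2$;
- $\|V_0-V_j\|<1$ and $\|V_0'-V_j'\|<1$ for every mate $j$;
- $\|V_0-V_0'\|^2>5+5(d_{12}+1)/c$.

The mates are then the $k$ nearest neighbors, and the prediction is wrong. ∎

### A.3 Proof of Theorem 2

Since $H(x)\le c_*x$ and $\sum_i\nu_i=M$, equation (1) gives
$$\beta_n\ge\frac{\lambda\log n}{2c_*M}.\tag{6}$$
Thus $\beta\in(0,\infty]$. We verify (5) in four steps.

**Step 1: Linearization.** By (4), $\max_{i,m}\|\eta_m(i)\|\le C\sqrt{\log n/\lambda}$ with probability tending to one. Let $S_i$ concatenate the vectors $\mathbf P\eta_m(i)/\sqrt K$ over $m$. Uniformly in $j$, the noise contribution to the squared distance is
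$$\|S_j-S_0\|^2+O\big(M(\log n/\lambda)^{3/2}\big)=\|S_j-S_0\|^2+o(1).\tag{7}$$

The $S_i$ are i.i.d. Each is a sum of $n$ independent centered vectors $\xi_j$, one per labeled column, with
$$\|\xi_j\|\le b:=C\sqrt M/\lambda=O\big(\sqrt{\log n/\lambda}\big).$$
The covariance of $S_i$ is $\Sigma=\mathbf R\otimes\hat\Gamma/\lambda$, where $\hat\Gamma$ is $\Gamma$ with $n_l/n$ in place of $\pi_l$. Let $\sigma_i$ be its eigenvalues, and let $\tau=\sum_i\sigma_i=O(\log n)$.

Put $J(a)=\sum_ih(2a\sigma_i)$. The positive eigenvalues of $\hat\Gamma$ converge to those of $\Gamma$, so the root of $J(a)=\log n$ also tends to $\beta$.

**Step 2: The root is well separated.** We claim that for each fixed $a>0$ with $a\ne\beta$, there is $\epsilon_a>0$ such that eventually
$$J(a)\le(1-\epsilon_a)\log n\ \text{ if }a<\beta,\qquad J(a)\ge(1+\epsilon_a)\log n\ \text{ if }a>\beta.\tag{8}$$

Fix $0<a_1<a_2$, and suppose $J(a_1)\ge\frac12\log n$. The numbers $x_i=2a_1\sigma_i$ sum to $O(\log n)$, and $h(x)/x\to0$ at infinity. So, for a large constant $X$, the terms with $x_i\le X$ contribute at least $\frac14\log n$ to $J(a_1)$.

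On $(0,X]$, the ratio $h(a_2x/a_1)/h(x)$ is continuous and exceeds one. It tends to $(a_2/a_1)^2$ at zero, so it is bounded away from one. Hence
$$J(a_2)\ge J(a_1)+\epsilon\log n$$
for a constant $\epsilon>0$. Applying this to $a$ and a fixed point strictly between $a$ and $\beta$ proves (8).

**Step 3: Gaussian small balls.** Condition on $z=S_0$, which lies in the range of $\Sigma$. Let $G\sim N(0,\Sigma)$, and put
$$D=\|G-z\|^2,\qquad F(r)=\operatorname{Prob}(D\le r),\qquad\phi=\log F.$$
Prékopa's theorem [12] states that marginals of log-concave functions are log-concave. The set $\{(x,r):\|x-z\|^2\le r\}$ is convex, so $\phi$ is concave on $(0,\infty)$. It is also continuous and strictly increasing. Define $r_n$ by $F(r_n)=1/n$.

Fix a rational $a>0$, and put $x_i=2a\sigma_i$. In the eigenbasis of $\Sigma$,
$$\Lambda(a):=\log Ee^{-aD}=-\sum_i\left[\frac12\log(1+x_i)+\frac{az_i^2}{1+x_i}\right].$$
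Differentiating gives
$$I:=a\Lambda'(a)-\Lambda(a)=\sum_i\left[\frac12\log(1+x_i)-\frac{x_i}{2(1+x_i)}+\frac{ax_iz_i^2}{(1+x_i)^2}\right].$$

Since $Ez_i^2=\sigma_i$, the mean of $I$ over $z$ is exactly $J(a)$. Its random part is $z^\top Qz$, where $\|Q\|\le a$ and $Q\Sigma$ has eigenvalues $x_i^2/(2(1+x_i)^2)$. Expanding $z$ into its independent summands gives
$$\operatorname{Var}(z^\top Qz)\le2\operatorname{tr}\big((Q\Sigma)^2\big)+a^2b^2\tau\le a\tau+a^2b^2\tau=O(\log n).$$
Thus $I=J(a)+o(\log n)$ in probability. Also
$$a^2\Lambda''(a)=\sum_i\left[\frac{x_i^2}{2(1+x_i)^2}+\frac{2ax_iz_i^2}{(1+x_i)^3}\right]\le a\tau+2a\|z\|^2,$$
so $\omega:=\sqrt{\Lambda''(a)}=o(\log n)$ in probability.

Tilt the law of $D$ by $e^{-aD-\Lambda(a)}$. The tilted mean is $u=-\Lambda'(a)$, and the tilted standard deviation is $\omega$. Put $t_a=u+2\omega$. Chebyshev's inequality under the tilt, and Markov's inequality without it, give
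$$F(t_a)\ge\tfrac34e^{-I-2a\omega},\qquad F(t)\le e^{-I+a(t-u)}\quad\text{for all }t.$$
Consequently, uniformly in $t$,
$$\phi(t_a)=-J(a)+o(\log n),\qquad\phi(t)\le\phi(t_a)+a(t-t_a)+o(\log n).\tag{9}$$

Fix $B>0$, and consider any $r$ with $|\phi(r)+\log n|\le B$.

- If $a<\beta$, then (8) and (9) give $\phi(t_a)-\phi(r)\ge\frac12\epsilon_a\log n$, so $t_a>r$. By (9), the chord from $r$ to $t_a$ has slope at least $a-o(1)$. By concavity, so do both one-sided derivatives of $\phi$ at $r$.
- If $a>\beta$, then $\phi(r)-\phi(t_a)\ge\frac12\epsilon_a\log n$, so $t_a<r$. By (9), the chord has slope at most $a+o(1)$. So do both derivatives at $r$.

Hence the slope of $\phi$ tends to $\beta$ uniformly on $\{|\phi+\log n|\le B\}$, for every $B$. Integrating from $r_n$ gives
$$nF(r_n+t)\to e^{\beta t}\qquad(t\ne0).\tag{10}$$
Markov's inequality also gives $r_n\le2(\tau+\|z\|^2)=o(\log^2n)$.

**Step 4: Return to binary graphs.** Fix $\varepsilon\in(0,1)$ and $r\le\log^2n$. Set
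$$f(x)=\psi\!\left(\frac{6\log n}{\varepsilon}\big(\|x-z\|^2-r\big)-3\log n\right)+n^{-3}.$$
Then
$$\mathbf 1\{\|x-z\|^2\le r\}\le f(x)\le\mathbf 1\{\|x-z\|^2\le r+\varepsilon\}+2n^{-3}.\tag{11}$$

The derivative condition of Lemma 2 holds with $A=C_\varepsilon\log^2n$. For $\|x-z\|\le2\log n$, this follows from the chain rule. Elsewhere, for large $n$, the $\psi$ term is at most $\exp(-3\|x-z\|^2\log n/\varepsilon)$. Its first three derivatives are then below $n^{-3}\le f$.

Moreover, $Ab\to0$ and
$$\delta\le eA^3b\tau=O\big(\lambda^{-1/2}\log^{15/2}n\big)\to0.$$
Let $F_n$ be the conditional distribution function of $\|S_1-z\|^2$. Lemma 2 and (11) give, for fixed $t$,
$$(1-o(1))F(r_n+t-\varepsilon)-O(n^{-3})\le F_n(r_n+t)\le(1+o(1))F(r_n+t+\varepsilon)+O(n^{-3}).$$
Apply (10) and let $\varepsilon\to0$ to obtain (5). By (7) and Lemma 1, $L_n\to\mathcal E(\beta)$.

**The eigenvalue criterion.** It follows that $L_n\to0$ if and only if $\beta_n\to\infty$.

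Suppose that, along a subsequence, at least $\epsilon\log n$ eigenvalues exceed $\varepsilon\lambda$, for constants $\epsilon,\varepsilon>0$. Then (1) gives $\epsilon H(2\beta_n\varepsilon)\le1$, so $\beta_n$ is bounded there.

Conversely, assume the criterion and fix $a,\varepsilon>0$. We have $H(x)\le C\min(x^2,\sqrt x)$. In $\sum_iH(2a\nu_i/\lambda)$, the eigenvalues at most $\varepsilon\lambda$ contribute $O(\varepsilon M/\lambda)$. By Cauchy–Schwarz, the remaining $N=o(\log n)$ eigenvalues contribute $O(\sqrt{NM/\lambda})=o(\log n)$. For small $\varepsilon$, the sum is eventually below $\log n$. Thus $\beta_n>a$ eventually, for every $a$. ∎

### A.4 Proof of Theorem 3

Apply Theorem 2 and (6) to laws that come within $1/n$ of the supremum. This proves part 1 and the upper bound in part 2.

For the lower bound, fix a finite $\beta\ge1/(2c_*c)$. The function $H(x)/x$ is continuous and tends to zero at zero. So there is $x>0$ with $H(x)/x=1/(2\beta c)$.

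Take $q=\lceil\log n/H(x)\rceil$ independent graphs, and repeat each $\lfloor M/q\rfloor$ or $\lceil M/q\rceil$ times. These multiplicities are the nonzero eigenvalues of $\mathbf R$. Equation (1) gives $2\beta_nM/(q\lambda)\to x$, that is, $\beta_n\to\beta$. Theorem 2 gives $L_n\to\mathcal E(\beta)$. For $\beta=1/(2c_*c)$, we may take $x=x_*$.

For part 3, repeat $q=\lceil\log n\rceil$ independent graphs as evenly as possible. Compare this with a reference model that repeats each of them $\lceil\lambda\rceil$ times, for a total of $M_0=q\lceil\lambda\rceil$. The proof of Theorem 2 applies to the reference model and gives (5) with the finite parameter $H^{-1}(1)/2$. By (4), its noise contributions are uniformly $O(\log^2n)$ with probability tending to one.

Multiply the actual squared distances by $M_0/M\to0$, which preserves their order. The signal contributions vanish uniformly. The noise contributions become $1+O(q/M)$ times those of the reference model, a uniformly vanishing change. Lemma 1(a) with $s_j=0$ gives $L_n\to\mathcal E(0)$. ∎

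**Deleting loops in Theorems 1–3.** Deleting a loop changes $\eta_m(j)$ by $O(1/\lambda)$. The moment bounds and Gaussian limits used for Theorem 1 are unchanged. The additional error in (7) is $O(M\lambda^{-3/2}\sqrt{\log n})=o(1)$, and the same holds in the reference model above. All three proofs therefore apply without loops.

### A.5 Proof of Theorem 4

If $M<\lambda^{3/4}$, then $\beta_n\to\infty$ and Theorem 1 applies. We may thus assume $M\ge\lambda^{3/4}\ge\log^{12}n$.

Condition on $v_m=V_m(0)$. The noise contributions $D_j$ are then i.i.d., each distributed as $\lambda^{-1}\sum_mT_m$ with independent terms $T_m=\|V_m(1)-v_m\|^2$. Put $s^2=\sum_m\operatorname{Var}(T_m\mid v_m)$.

For $g\sim N(0,\Gamma)$, we have $\operatorname{Var}\|g-v\|^2=2\operatorname{tr}\Gamma^2+4v^\top\Gamma v$. Convergence of moments and Chebyshev's inequality therefore give $s^2/M\to6\operatorname{tr}\Gamma^2$ in probability.

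With probability tending to one, $\max_m\|v_m\|\le\log M$. The variables $X_m=(T_m-E[T_m\mid v_m])/s$ then have sub-exponential norms at most $C\log M/\sqrt M$. Apply Lemma 2 in dimension one, with
$$f(x)=\psi\big(A(x-y)-3\log n\big)+n^{-3},\qquad A=6\varepsilon^{-1}\log^{3/2}n.$$
Here $A\log M/\sqrt M\to0$ and $\delta=O(A^3M^{-1/2}\log^3M)\to0$. Let $\Phi$ be the standard normal distribution function. Uniformly in $y$, the probability $\operatorname{Prob}(\sum_mX_m\le y)$ lies between the two values
$$(1\pm o(1))\,\Phi\big(y\pm\varepsilon/\sqrt{\log n}\big)\pm O(n^{-3}).$$

If $\Phi(y_n)=1/n$, Mills' ratio gives $n\Phi(y_n+t/\sqrt{2\log n})\to e^t$. Put
$$\hat\beta_n=\lambda\sqrt{2\log n}/s=(1+o(1))\beta_n.$$
Letting $\varepsilon\to0$ shows that the variables $\hat\beta_nD_j$ satisfy (5) with parameter $1$.

If $\beta<\infty$, multiply all squared distances by $\hat\beta_n$ and apply Lemma 1(a) with $s_j=\beta d_{Y_0Y_j}$. This includes $\beta=0$. If $\beta=\infty$, the unscaled $D_j$ satisfy (5) with parameter $\infty$ and
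$$r_n=\lambda^{-1}\Big(\sum_mE[T_m\mid v_m]+s\,y_n\Big),\tag{12}$$
so Lemma 1(b) applies. ∎

### A.6 Proof of Theorem 5

Here $\lambda\asymp n$ and $M\asymp n^2$, so the parameter in (2) tends to infinity. The preceding proof applies separately to each class. Thus the $k$ smallest noise contributions in class $l$ equal $r_{n,l}+o_P(1)$, where $r_{n,l}$ is (12) computed from the loop-free terms $T_m'$ of that class. We show that
$$r_{n,l}-r_n\to\frac{c}{4\rho\pi_l^2}.\tag{13}$$

Couple $T_m'$ with $T_m$ by deleting the loop. This changes $V$ by $O(n^{-1/2})$ in $L^4$, so
$$E[(T_m'-T_m)^2\mid v_m]\le C(1+\|v_m\|^2)/n.$$
It follows that $s$ changes by $O_P(\sqrt{M/n})$, which changes (12) by $o_P(1)$. It also follows that $\lambda^{-1}\sum_mE[T_m'-T_m\mid v_m]$ has variance $O(1/n)$. It remains to compute its mean.

A row $\rho(\mathbf 1+\eta)$ has angle $\arctan e^{-x}=\pi/4-x/2+O(x^3)$, where $x=\log(1+\eta_1)-\log(1+\eta_2)$. Put $y=\eta_1-\eta_2$ and $w=\eta_1^2-\eta_2^2$, and let $y_0,w_0$ be the same quantities for the test row. The squared distance between the two normalized rows is
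$$\tfrac14\big[(y-y_0)^2-(y-y_0)(w-w_0)\big]$$
plus a remainder of fourth order.

Near the origin, the gradient of the remainder is of third order. Leaving a fixed neighborhood of the origin has exponentially small probability. Deleting the loop therefore changes the expected remainder by $O(n^{-5/2})$. Averaged over the test row, the polynomial equals $\frac14(y^2-yw+yEw_0)$ plus a constant.

Put $\kappa=(1-\rho)/\rho$, and consider class $1$. Deleting the loop changes the first three moments of $\eta_1$ by
$$-\frac1{n_1},\qquad\frac{1-\kappa}{n_1^2},\qquad-\frac{3\kappa}{n_1^2}+O(n^{-3}).$$
Also $E\eta_2=0$, $E\eta_2^2=\kappa/n_2$ and $Ew_0=\kappa/n_1-\kappa/n_2$. Up to $O(n^{-5/2})$, the expected squared distance thus changes by
$$\frac14\left[\frac{1-\kappa}{n_1^2}+\Big(\frac{3\kappa}{n_1^2}-\frac{\kappa}{n_1n_2}\Big)-\Big(\frac{\kappa}{n_1^2}-\frac{\kappa}{n_1n_2}\Big)\right]=\frac1{4\rho n_1^2}.$$
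Class $2$ is symmetric. Summing over the $M$ graphs proves (13).

With probability tending to one, all $k$ neighbors therefore belong to the class minimizing $d_{Y_0l}+c/(4\rho\pi_l^2)$. If $Y_0=2$, this is class $2$. If $Y_0=1$, it is class $1$ for $c<c_0$ and class $2$ for $c>c_0$. ∎

### A.7 Proof of Theorem 6

The verifications of (5) in Sections A.3 and A.5 involve only the noise graphs and the class sizes. Condition also on the $\mu_i$, which are bounded because they are limits of concatenated rows of norm at most one.

By (3), the signal contributes $\|\mu_0-\mu_j\|^2+o(1)$ uniformly in $j$. The law of large numbers gives
$$\frac1n\sum_{Y_j=l}e^{-\beta\|\mu_0-\mu_j\|^2}\to E\big[e^{-\beta\|\mu_0-\mu_1\|^2}\mathbf 1\{Y_1=l\}\mid\mu_0\big]>0.$$
For the noise of Theorem 2, apply Lemma 1(a) with $s_j=\|\mu_0-\mu_j\|^2$. For the noise of Theorem 4, first multiply the squared distances by $\hat\beta_n$. Then apply Lemma 1(a) with parameter $1$ and $s_j=\beta\|\mu_0-\mu_j\|^2$. ∎
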